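# Reversing the Second Hop: A Sharp Worst-Case Barrier for Smooth Nearest Neighbors Regression with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Nearest Neighbors Regression (DNNR) refines K-nearest neighbors (KNN) with gradients fitted on the neighbors of the query's neighbors. We determine how much any such refinement can gain in the worst case over feature distributions on $[0,1)^d$, for Hölder smoothness $s\ge1$ and Gaussian noise of fixed positive variance. Consider all rules that predict from the labels reachable from the query in the directed $K$-nearest-neighbor graph, which may be built with a learned diagonal scaling. Their minimax mean squared error from $n$ samples has order
$$n^{-2s/(2s+d)}+\frac1K\log\left(e+K^{1+2/d}n^{-2/d}\right).$$
Hence, for $s>1$, the optimal rate requires a factor $\log n$ more neighbors than the usual bias–variance balance suggests. With $K=O(\varepsilon^{-2})$, mean squared error $\varepsilon^2$ requires $\Omega(\varepsilon^{-(2+d)})$ samples, as if the function were only Lipschitz. The cause is the direction of the edges: a rule that takes DNNR's second hop backwards needs only $O(\varepsilon^{-(2+d/s)})$ samples with $K$ of the same order.

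## 1. Introduction

KNN regression needs very little from the feature distribution. For a Lipschitz function on a bounded set in dimension $d\ge3$, it reaches mean squared error $\varepsilon^2$ with about $\varepsilon^{-2}$ neighbors and $\varepsilon^{-(2+d)}$ samples, however the features are distributed (Györfi et al., 2002, Theorem 6.2).

Nader, Sixt, and Landgraf (2022) proposed DNNR to exploit more smoothness. DNNR moves from the query to its nearest neighbors, and from each of these to its own nearest neighbors, on which it fits a gradient. Their Theorem 1 keeps KNN's requirement of about $\varepsilon^{-2}$ neighbors, but enlarges the admissible radius from order $\varepsilon$ to order $\sqrt{\varepsilon/(1+\tau)}$. The factor $\tau$ measures the conditioning of the gradient fits and depends on the feature distribution. If a better fit could remove $\tau$, one would expect $\varepsilon^{-2}$ neighbors and $\varepsilon^{-(2+d/2)}$ samples to suffice for every distribution.

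We show that this improvement is impossible for any way of fitting and any number of hops, as long as each hop follows the direction of the neighbor graph. It becomes possible once the second hop is reversed. For features in the unit cube, Gaussian noise of fixed positive variance, and mean squared error, our contributions are as follows:

- We determine, up to constants, the minimax risk of these *forward rules* for every $n$, $K$, $d$ and $s\ge1$ (Theorem 1). It contains a logarithmic term, which already appears for affine functions and survives learned diagonal scaling.
- We give a *reversed rule* whose error bound has explicit constants, no conditioning factor, and no logarithm (Theorem 2).
- For $s>1$, the Euclidean metric and the usual choice of $K$, one fixed density forces almost the whole logarithmic loss at infinitely many sample sizes. For every fixed distribution, however, a suitable forward rule has bounded loss on average over dyadic sample sizes (Theorem 3).

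## 2. Related Work

**KNN beyond Lipschitz functions.** The optimal rate for smoothness $s$ is $n^{-2s/(2s+d)}$ (Stone, 1982). Least-squares estimates on fixed partitions exploit higher smoothness without a density assumption (Györfi et al., 2002). The corresponding nearest neighbor results that we know restrict the features. Ayano (2011) proves that KNN is optimal for $1<s\le3/2$ under the uniform distribution. Holzmann and Meister (2024) analyze polynomial fits on nearest neighbors for densities bounded above and below; see also Viel et al. (2025). Allison et al. (2026) obtain the optimal rate for nearest neighbor Gaussian processes when $s\le1$ and report experiments for $s>1$. Our lower bound concerns the information available to all such methods.

**Least squares without conditioning assumptions.** Our local fit includes the query with label zero, as in the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Bounding leave-one-out errors through the trace of a projection follows Forster and Warmuth (2002), and Lemma 1 is a version of their argument. Our logarithm resembles the logarithmic regret of online linear regression (Vovk, 2001), with distance from a cluster in the role of time.

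**Reverse neighbors.** Reverse and shared neighbors appear in Stone's (1977) consistency proof, in clustering (Jarvis and Patrick, 1973), and in databases (Korn and Muthukrishnan, 2000). Guided image filtering averages linear fits over overlapping windows (He et al., 2013). We are not aware of an earlier minimax separation between the two directions of the neighbor graph.

## 3. Method

**Notation.** The training features $X_1,\dots,X_n$ and the query $X_0$ are independent with law $P$. The labels are $Y_i=\eta(X_i)+\sigma\xi_i$, with independent standard Gaussian $\xi_i$. The risk of a rule is
$$R(\hat\eta;P,\eta)=\mathbb E\big(\hat\eta(X_0)-\eta(X_0)\big)^2 .$$
Each point carries an independent uniform mark, regarded as part of the feature data, and distance ties go to the smaller mark. Throughout, $1\le K\le n$, and $\rho_K(x)$ is the Euclidean distance from $x$ to its $K$-th nearest training point. We write
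$$\ell=\lceil s\rceil-1,\qquad D=\binom{d+\ell}{d},\qquad \beta=\frac{2s}{2s+d},\qquad \Lambda=K\,(K/n)^{2/d}.$$
Let $h_0$ be the largest power of two not exceeding $n^{-1/(2s+d)}$. The positive constants $c,C$, and those in $\asymp$, depend only on $d,s,\sigma$.

**Forward rules.** A *forward $K$-rule* has three steps.

1. It chooses a positive diagonal matrix $W$ as any measurable function of the training set, labels included. This defines the norm $\|u\|_W=(u^\top Wu)^{1/2}$.
2. It draws edges from the query, and from each training point, to the $K$ nearest other training points in this norm (to all of them if there are fewer). Let $S$ be the set reachable from the query by directed paths of any length.
3. It returns a measurable function of the query, all training features, the set $S$, the labels in $S$, and the $W$-distances among the query and $S$. These distances are given only up to a common factor.

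First-order DNNR with both neighborhood sizes at most $K$ is a forward rule, including its learned scaling. Here we drop zero-length differences and solve singular systems by minimum norm in the scaled coordinates. The prediction is then invariant under isometries and dilations of the scaled points, as step 3 requires.

Higher-order DNNR, polynomial fits on $K$ nearest neighbors, and nearest neighbor Gaussian processes are also forward rules when their diagonal scaling and hyperparameters do not depend on the labels.

**Group fit.** For a group of indices $G\subset\{0,\dots,n\}$, let $H^G$ be the orthogonal projection of $\mathbb R^G$ onto $\{(p(X_i))_{i\in G}:\deg p\le\ell\}$. For $i\in G$, set
$$\hat Y_i^G=\sum_{j\in G\setminus\{i\}}H^G_{ij}Y_j .$$
This is the least-squares fitted value at $X_i$ after replacing $Y_i$ by zero. It is defined even when the design is singular.

**Reversed rule.** DNNR fits a model on the points that a neighbor $X_m$ selects. Algorithm 1 fits it on the points that select $X_m$.

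> **Algorithm 1** (reversed rule)
>
> 1. Add the query $X_0$ to the training features.
> 2. For each $i\in\{0,\dots,n\}$, let $\mathrm{nn}(i)$ index its $K$ nearest other points in the Euclidean norm.
> 3. For each $m\in\mathrm{nn}(0)$, form $G_m=\{i:m\in\mathrm{nn}(i)\}$.
> 4. Return $\hat\eta_{\rm rev}(X_0)=\frac1K\sum_{m\in\mathrm{nn}(0)}\hat Y_0^{G_m}$.

The *truncated* reversed rule guards against large radii. If $\rho_K(X_0)\le\sqrt d\,h_0$, it removes from each $G_m$ the points farther than $\sqrt d\,h_0$ from $X_m$. Otherwise it returns the group fit on the dyadic cube of side $h_0$ that contains $X_0$. All training points of that cube then lie in $\mathrm{nn}(0)$.

**Cube rule.** This forward rule will match our lower bound. If $\rho_K(X_0)\le K^{-1/2}$, it returns the KNN average. Otherwise it takes the largest dyadic cube containing $X_0$ with side at most $h_0$ and diameter less than $\rho_K(X_0)$, and returns the group fit on that cube. It uses only the query and its $K$ nearest neighbors.

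## 4. Theoretical Analysis

All proofs are in Appendix A. The upper bounds rest on one fact: apart from approximation error, a group contributes a bounded total error, whatever its size or shape.

**Lemma 1.** *Fix the features and a group $G$ on which $|\eta|\le B$. For every polynomial $p$ of degree at most $\ell$,*
$$\sum_{i\in G}\mathbb E\big(\hat Y_i^G-\eta(X_i)\big)^2\le2\sum_{i\in G}\big(\eta(X_i)-p(X_i)\big)^2+D\max\{\sigma^2,2B^2\}.$$

Unless stated otherwise, we make the following assumptions.

**Assumption (features and noise).** $P$ is any Borel probability measure on $[0,1)^d$, and $\sigma>0$ is fixed.

**Assumption (smoothness).** We have $s\ge1$ and $\eta\in\mathcal H^s$. That is, on the unit cube, all partial derivatives of order $0,\dots,\ell$ are bounded by one, and those of order $\ell$ are $(s-\ell)$-Hölder with constant one.

The case $s=2$ of Lipschitz gradients corresponds to first-order DNNR. *Worst-case risk* means the supremum of $R$ over these $P$ and $\eta$.

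**Theorem 1 (forward rules).** *For all $1\le K\le n$,*
$$\inf_{\text{forward }K\text{-rules}}\ \sup_{P,\ \eta\in\mathcal H^s}R(\hat\eta;P,\eta)\ \asymp\ n^{-\beta}+\frac{\log(e+\Lambda)}K .$$
*The cube rule attains the upper bound. If $K\le n/(64d)$, the lower bound $c\log(e+\Lambda)/K$ holds even when $\eta$ is affine and the rule knows $P$.*

**Theorem 2 (reversed rule).**

*(a) Let $P$ be any Borel probability measure on $\mathbb R^d$. Suppose that $|\eta|\le B$ on its support. Suppose also that each $u$ in the support has a polynomial $T_u$ of degree at most $\ell$ with $|\eta(v)-T_u(v)|\le\vartheta\|v-u\|^s$ on the support. Then*
$$R(\hat\eta_{\rm rev};P,\eta)\le2\vartheta^2\,\mathbb E\,\rho_K(X_0)^{2s}+\frac{D\max\{\sigma^2,2B^2\}}K .$$

*(b) Under the standing assumptions, the truncated reversed rule has worst-case risk at most $C(n^{-\beta}+1/K)$.*

For $s=2$, part (a) is a mean-square counterpart of the DNNR guarantee without $\tau$. The bias is quadratic in the radius, and the remaining term is proportional to $(d+1)/K$.

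The distribution used for Theorem 1 has atoms and changes with $n$. The next result describes what happens for a fixed distribution.

**Theorem 3 (fixed distributions).** *Let $s>1$ and $K_n=\lceil n^\beta\rceil$.*

*(a) For every positive sequence $\delta_n\to0$, there is a distribution $P$ with a Lebesgue density such that, for infinitely many $n$, every forward $K_n$-rule with $W=I$ satisfies*
$$\sup_{\eta\in\mathcal H^s\text{ affine}}R(\hat\eta;P,\eta)\ge\delta_n\,n^{-\beta}\log n .$$

*(b) For any $P$, let $R_n(P)$ be the supremum over $\mathcal H^s$ of the risk of the cube rule with $K_n$ neighbors. For every $L\ge1$,*
$$\frac1L\sum_{n\in\{2,4,\dots,2^L\}}n^\beta R_n(P)\le C .$$

## 5. Application of the Bounds

### 5.1 Neighbors versus samples

To compare the rules, we solve for the number of neighbors and the sample size.

**Corollary 1.** *Under the standing assumptions, let $s>1$ and $0<\varepsilon\le1$.*

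1. *Forward $K_n$-rules can have worst-case risk $O(n^{-\beta})$ if and only if $K_n=\Omega(n^\beta\log n)$.*
2. *If a forward rule with $K\le\kappa\varepsilon^{-2}$ has worst-case risk at most $\varepsilon^2$, then $n\ge c\,e^{-C\kappa}\varepsilon^{-(2+d)}$.*
3. *The truncated reversed rule has worst-case risk at most $\varepsilon^2$ with $K\asymp\varepsilon^{-2}$ and $n\asymp\varepsilon^{-(2+d/s)}$.*

*Proof.* In part 1, Theorem 1 first forces $K_n=\Omega(n^\beta)$. Then $\Lambda=\Omega(n^{2(s-1)/(2s+d)})$, which forces the extra logarithm. The converse follows from $\Lambda\le n$.

In part 2, Theorem 1 gives $K\ge c\varepsilon^{-2}$ and $\Lambda\le e^{C\kappa}$. Substitute these into $n=K^{1+d/2}\Lambda^{-d/2}$. Part 3 follows from Theorem 2(b). $\square$

For Lipschitz gradients and small $\varepsilon$, the orders are as follows.

| Rule | Neighbors $K$ | Samples for worst-case risk $\varepsilon^2$ |
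|---|---|---|
| KNN, $d\ge3$ | $\varepsilon^{-2}$ | $\varepsilon^{-(2+d)}$ |
| Any forward rule, including DNNR | $\varepsilon^{-2}$ | at least $\varepsilon^{-(2+d)}$ |
| Cube rule | $\varepsilon^{-2}\log(1/\varepsilon)$ | $\varepsilon^{-(2+d/2)}$ |
| Truncated reversed rule | $\varepsilon^{-2}$ | $\varepsilon^{-(2+d/2)}$ |

### 5.2 Inspecting a failure

The hard distribution has about $n/K$ *anchors*, each typically holding more than $K$ samples. Along each axis through an anchor lie $J\asymp\log\Lambda$ *satellites* at geometrically decreasing distances. Each satellite holds about $K/J$ samples.

```
anchor   inner satellites     query          outer satellite
  O <------ o <------ o <------ x               o
  |--- reachable from x --------|          not reachable
```

All paths from a satellite lead inwards and end in the anchor. The inner satellites are too close to the anchor to reveal much about the slope. The query must therefore rely on about $K/J$ useful labels, which gives squared error $J/K$. Rescaling the features does not help, because the axis with the smallest weight remains blocked. A backward hop from the anchor can reach the outer satellites, which carry most of the information about the slope.

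## 6. Conclusion, Limitations, and Future Work

**Conclusion.** With noisy labels and arbitrary features, forward rules need a logarithmic factor more neighbors to attain the optimal rate for smoothness above one. Reversing the second hop removes this cost.

**Limitations.** Theorem 1 is sharp for the class of forward rules, and we do not claim that DNNR attains it. Our bounds concern the error at a random query under Gaussian noise, whereas the theorem of Nader et al. is pointwise and assumes bounded labels. Apart from Theorem 2(a), the constants may depend exponentially on $d$. We have not evaluated the rules empirically.

**Future Work.** Our construction uses the axes of a diagonal scaling, and we do not know whether a learned full matrix can avoid the logarithm. It would also be useful to test the reversed rule on datasets with discrete features, where Nader et al. report weaker results for DNNR.

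## References

- Allison, R., Maciazek, T., and Stephenson, A. (2026). The theory and practice of highly scalable Gaussian process regression with nearest neighbours. arXiv:2604.07267.
- Ayano, T. (2011). Rates of convergence for nearest neighbor estimators with the smoother regression function. arXiv:1102.5633.
- Azoury, K. and Warmuth, M. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.
- Forster, J. and Warmuth, M. (2002). Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.* 64.
- Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- He, K., Sun, J., and Tang, X. (2013). Guided image filtering. *IEEE TPAMI* 35.
- Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.
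- Jarvis, R. and Patrick, E. (1973). Clustering using a similarity measure based on shared near neighbors. *IEEE Trans. Computers* C-22.
- Korn, F. and Muthukrishnan, S. (2000). Influence sets based on reverse nearest neighbor queries. *SIGMOD*.
- Nader, Y., Sixt, L., and Landgraf, T. (2022). DNNR: Differential nearest neighbors regression. *ICML*. arXiv:2205.08434.
- Stone, C. (1977). Consistent nonparametric regression. *Ann. Statist.* 5.
- Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.
- Vovk, V. (2001). Competitive on-line statistics. *Int. Stat. Rev.* 69.

## Appendix A. Error Bounds

### A.1 General Properties

**Gaussian shifts.** The total variation distance between $N(\mu,\sigma^2I)$ and $N(\mu+v,\sigma^2I)$ is at most $\|v\|/\sigma$.

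**Stone's lower bound.** For uniform $P$, every estimator satisfies $\sup_{\eta\in\mathcal H^s}R\ge cn^{-\beta}$ (Stone, 1982; Györfi et al., 2002, Theorem 3.2). The bump functions in the standard proof belong to $\mathcal H^s$ after multiplication by a constant.

**Taylor's theorem.** Each $\eta\in\mathcal H^s$ is $\sqrt d$-Lipschitz. Its Taylor polynomial of degree $\ell$ at $u$ has error at most $C\|v-u\|^s$ at $v$.

**Exchangeability.** Give $X_0$ a label as well, and predict at each of the $n+1$ points from the other $n$. The risk equals the expected average of these $n+1$ squared errors. We write $\rho_i$ for the distance from $X_i$ to its $K$-th nearest other point.

### A.2 Upper Bounds

*Proof of Lemma 1.* Write $H=H^G$ and $v=(\eta(X_i))_{i\in G}$. Then
$$\hat Y_i^G-v_i=-((I-H)v)_i-H_{ii}v_i+\sigma\sum_{j\ne i}H_{ij}\xi_j .$$
Since $H$ is an orthogonal projection, $0\le H_{ii}\le1$ and $\sum_{j\ne i}H_{ij}^2=H_{ii}-H_{ii}^2$. The expected squared error is therefore at most
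$$2((I-H)v)_i^2+2B^2H_{ii}^2+\sigma^2(H_{ii}-H_{ii}^2)\le2((I-H)v)_i^2+\max\{\sigma^2,2B^2\}H_{ii}.$$
Sum over $i$. We have $\operatorname{tr}H\le D$, and $Hv$ is the best polynomial approximation to $v$. $\square$

*Proof of Theorem 2.* Condition on the $n+1$ features and define $G_m$ for every $m$. These groups do not depend on which point is the query, and **every point belongs to exactly $K$ of them**. By Jensen's inequality, the sum of the $n+1$ expected squared errors is at most
$$\frac1K\sum_{m=0}^n\sum_{i\in G_m}\mathbb E\big(\hat Y_i^{G_m}-\eta(X_i)\big)^2 .$$
Apply Lemma 1 to $G_m$ with $p=T_{X_m}$. Since $\|X_i-X_m\|\le\rho_i$ for $i\in G_m$, the sum is at most
$$2\vartheta^2\sum_{i=0}^n\rho_i^{2s}+\frac{(n+1)D\max\{\sigma^2,2B^2\}}K .$$
Exchangeability gives (a).

For (b), apply the same calculation to the truncated groups. The points with $\rho_i\le\sqrt d\,h_0$ contribute at most $C(nh_0^{2s}+n/K)$. The other points use cubes of side $h_0$. Summing Lemma 1 over these $h_0^{-d}$ cubes bounds their contribution by $C(nh_0^{2s}+h_0^{-d})$. Finally, $h_0^{2s}\asymp h_0^{-d}/n\asymp n^{-\beta}$. $\square$

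*Proof of the upper bound in Theorem 1.* For a dyadic cube $Q$, let $Q^*$ be the set of points within distance $2\operatorname{diam}Q$ of $Q$. Among cubes of one size, each point lies in at most $C$ of the sets $Q^*$. Call $Q$ *crowded* if $Q^*$ contains at least $K+1$ of the $n+1$ points. Let $V$ be the number of crowded cubes with side greater than $K^{-1/2}/(2\sqrt d)$.

A point with $\rho_i\le K^{-1/2}$ uses the KNN average and has expected squared error at most $(d+\sigma^2)/K$.

Every other point uses a cube $Q_i$. If its side is less than $h_0$, maximality gives $2\operatorname{diam}Q_i\ge\rho_i>K^{-1/2}$, so $Q_i$ is counted by $V$. Thus at most $h_0^{-d}+V$ distinct cubes are used.

Apply Lemma 1 to each of them. Cubes of side $h$ are disjoint, so their approximation errors total at most $Cnh^{2s}$. The sum over dyadic $h\le h_0$ is at most $Cnh_0^{2s}$. Hence
$$\sup_{\eta\in\mathcal H^s}R\le C\left(n^{-\beta}+\frac1K+\frac{\mathbb EV}n\right).\tag{1}$$

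There are at most $\min\{h^{-d},Cn/K\}$ crowded cubes of side $h$. Put $r=(K/n)^{1/d}$. The sides $h\ge r$ contribute at most $Cn/K$ in total. There are at most $C\log(e+Kr^2)$ dyadic sides between $K^{-1/2}/(2\sqrt d)$ and $r$. Since $Kr^2=\Lambda$, we get $V\le C(n/K)\log(e+\Lambda)$, and (1) gives the claim. $\square$

### A.3 Lower Bounds

In this section $\eta$ is the random affine function $\eta_\theta(u)=\theta_0+\sum_{q=1}^d\theta_qu_q$. The vector $\theta$ is uniform on $[-\frac1{d+1},\frac1{d+1}]^{d+1}$ and independent of the features and noise. Every such function belongs to $\mathcal H^s$, so the average risk is a lower bound on the supremum. We identify an affine function with its coefficient vector.

**Lemma 2.** *There is $c_0=c_0(d)>0$ with the following property. Fix the features, a query $x$, and an index set $S$. Let $g$ be affine, with coefficients in $[-1,1]$ and $g(x)\ne0$. Let $\lambda\in(0,1]$ satisfy $\lambda^2\sum_{i\in S}g(X_i)^2\le\sigma^2$. Then every measurable $\psi$ satisfies*
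$$\mathbb P\big(|\psi(Y_S)-\eta_\theta(x)|\le c_0\lambda|g(x)|\big)\le\frac1{4d}.$$

*Proof.* For $t\ge0$, compare the laws of $(\theta,Y_S)$ and $(\theta+t\lambda g,Y_S)$. Their first marginals differ in total variation by at most $(d+1)^2t/2$. Given the first component, the label laws are Gaussian shifts that differ by at most $t$. The joint laws therefore differ by at most $C_0t$, where $C_0=(d+1)^2$.

Define
$$A_t=\big\{|\psi(Y_S)-\eta_\theta(x)-t\lambda g(x)|\le c_0\lambda|g(x)|\big\}.$$
The comparison gives $\mathbb P(A_t)\ge\mathbb P(A_0)-C_0t$. The $8d$ events with $t=0,3c_0,\dots,3(8d-1)c_0$ are disjoint, so
$$\mathbb P(A_0)\le\frac1{8d}+24dC_0c_0 .$$
Take $c_0=1/(192d^2C_0)$. $\square$

The next lemma builds the example of Section 5.2 inside a subcube, so that we can reuse it for Theorem 3.

**Lemma 3.** *Let $Q\subset[0,1)^d$ be an axis-parallel cube of side $\omega$, and put $A=64d$. Suppose that*
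$$AK\le\omega n,\qquad \Lambda_\omega:=K\omega^2\Big(\frac K{\omega n}\Big)^{2/d}\ge16 .$$
*There is a probability measure $P_*$ on $Q$ such that, whenever the restriction of $P$ to $Q$ is $\omega P_*$, every forward $K$-rule satisfies*
$$\mathbb E_\theta R(\hat\eta;P,\eta_\theta)\ge c\,\omega\,\frac{\log\Lambda_\omega}K .$$
*For rules with $W=I$, the measure $P_*$ can be chosen to have a density.*

*Proof.*

**Part 1: the distribution.** Let $m=\lfloor(\omega n/(AK))^{1/d}\rfloor$. Divide $Q$ into $M=m^d$ cells of side $b=\omega/m$. Then
$$AK\le\frac{\omega n}M\le2^dAK,\qquad b^2\ge\frac{\Lambda_\omega}K .$$
Let $J\ge1$ be the largest integer with $J16^J\le\Lambda_\omega$, so that $J\ge c\log\Lambda_\omega$. Put $t_j=b\,4^{-j}/2$ for $1\le j\le J$.

The measure $P_*$ gives mass $1/(2M)$ to each cell center $a$, which is an anchor. It gives mass $1/(2MdJ)$ to each satellite $a+t_je_q$, where $1\le j\le J$ and $e_1,\dots,e_d$ are the coordinate vectors.

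The expected number of training points at a satellite is $\nu=\omega n/(2MdJ)\le CK/J$. Also $t_J^2\ge J/(4K)$. Hence
$$\Delta:=\min\left\{t_J,\frac\sigma{5\sqrt{d\nu}}\right\}\quad\text{satisfies}\quad\Delta^2\ge\frac{cJ}K.\tag{2}$$

**Part 2: a likely event.** Fix a satellite query $x=a+t_je_q$, and let $N_l$ count the training points at $a+t_le_q$. Let $E_x$ be the event that $a$ holds at least $K+1$ training points and that
$$\sum_{l\ge j}N_lt_l^2\le16d\nu t_j^2.\tag{3}$$
The count at $a$ is binomial with mean $\mu\ge AK/2$. By Chebyshev's inequality, it is at most $K$ with probability at most $4/\mu\le1/(8d)$. The left side of (3) has mean at most $\frac{16}{15}\nu t_j^2$. By Markov's inequality, (3) fails with probability at most $1/(15d)$. Thus $\mathbb P(E_x^c)\le1/(4d)$.

**Part 3: the reachable set.** Suppose that $E_x$ holds and that $W_{qq}$ is a smallest diagonal entry of $W$. Then $\|u\|_W\ge\sqrt{W_{qq}}\,\|u\|$, with equality when $u$ is parallel to $e_q$.

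Consider $y=a+t_le_q$. The closed $W$-ball centered at $y$ and passing through $a$ lies in the Euclidean ball of radius $t_l$ around $y$. That ball lies inside the cell, because $2t_1=b/4$. It contains no satellite farther out on the same axis, since those are at distance at least $3t_l$. It contains no satellite on another axis, since those are at distance greater than $t_l$.

The $W$-ball contains at least $K+1$ training points at $a$. Consequently, every edge from a point at $y$ ends at $a$ or at some $a+t_{l'}e_q$ with $l'\ge l$. Every edge from a point at $a$ ends at $a$.

All reachable points therefore lie on the segment $[a,x]$. This conclusion also applies to $W=I$, and on this segment the two norms are proportional. Hence the reachable set and the distances in step 3 of the rule are the same as for $W=I$.

Let $\hat\eta_I$ denote the given rule with its first step replaced by $W=I$, and let $S_I$ be its reachable set. We have shown that
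$$E_x\ \text{ and }\ W_{qq}=\min_iW_{ii}\quad\Longrightarrow\quad\hat\eta(x)=\hat\eta_I(x).\tag{4}$$

**Part 4: the error.** Condition on training features for which $E_x$ holds. The set $S_I$ is then fixed, and $\hat\eta_I(x)$ is a function of its labels. Take
$$g(u)=u_q-a_q,\qquad\lambda=\min\left\{1,\frac\sigma{5\sqrt{d\nu}\,t_j}\right\}.$$
The function $g$ vanishes at the anchor, so Part 3 and (3) give $\sum_{i\in S_I}g(X_i)^2\le16d\nu t_j^2$. Thus Lemma 2 applies, and $\lambda g(x)\ge\Delta$.

Call $x$ *exceptional* if $E_x$ fails or if $|\hat\eta_I(x)-\eta_\theta(x)|\le c_0\Delta/2$. By Part 2 and Lemma 2, each satellite is exceptional with probability at most $1/(2d)$. The satellites have total mass $\omega/2$. Hence $X_0$ is an exceptional satellite with probability at most $\omega/(4d)$.

Let $q(W)$ be the first index of a smallest diagonal entry of $W$. The query is independent of $W$, so it is a satellite in direction $q(W)$ with probability exactly $\omega/(2d)$. Subtracting the exceptional cases and using (4), we obtain
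$$\mathbb P\big(|\hat\eta(X_0)-\eta_\theta(X_0)|>c_0\Delta/2\big)\ge\frac\omega{4d}.$$
This step does not require $W$ to be independent of the labels. Together with (2), it proves the risk bound.

**Part 5: densities.** Let $W=I$. Replace each atom by the uniform distribution on a ball of radius $\zeta$ around it, and define $E_x$ through the counts in these balls. Part 2 is unchanged.

The exclusions in Part 3 are finitely many strict inequalities. For small $\zeta$, on $E_x$, the reachable points therefore lie in the balls around $a$ and $a+t_le_q$ with $l\ge j$. Decreasing $\zeta$ further gives $g(x)\ge t_j/2$ and
$$\sum_{i\in S_I}g(X_i)^2\le n\zeta^2+\sum_{l\ge j}N_l(t_l+\zeta)^2\le25d\nu t_j^2 .$$
Lemma 2 applies with the same $\lambda$, and now $\lambda g(x)\ge\Delta/2$. This is all that Part 4 needs. $\square$

*Proof of the lower bound in Theorem 1.* Stone's bound gives the term $n^{-\beta}$.

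Next, let $P$ be a point mass. For every $W$, all distances vanish, and $S$ is determined by the marks and has at most $K+1$ elements. Lemma 2 with $g=1$ and $\lambda=\min\{1,\sigma/\sqrt{K+1}\}$ gives risk at least $c/K$. This proves the second term when $\Lambda<16$.

If $\Lambda\ge16$ and $K\le n/A$, the second term follows from Lemma 3 with $\omega=1$. Both arguments use affine functions and a distribution that does not depend on the rule.

Finally, if $K>n/A$, then $\log(e+\Lambda)/K\le A\log(e+n)/n\le Cn^{-\beta}$, so Stone's bound suffices. $\square$

### A.4 Fixed Distributions

*Proof of Theorem 3(a).* For $l\ge1$, take the disjoint cubes $Q_l=[2^{-l},2^{1-l})^d$, of side $\omega_l=2^{-l}$. Fix $l$, set $K=K_n$, and let $n\to\infty$. Then $K_n/n\to0$ and
$$\frac{\log\Lambda_{\omega_l}}{\log n}\to\frac{2(s-1)}{2s+d}>0 .$$
For all large $n$, Lemma 3 therefore applies and gives the lower bound $c\,2^{-l}n^{-\beta}\log n$.

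Choose increasing $n_l$ so large that this holds and $\delta_{n_l}\le c\,2^{-l}$. Let $P_l$ be the measure with a density that the lemma provides for $Q_l$, $n_l$ and $K_{n_l}$. Then $P=\sum_l2^{-l}P_l$ has a density and satisfies the claim at every $n_l$. $\square$

*Proof of Theorem 3(b).* Let $N$ be the number of the $n+1$ points that lie in $Q^*$. Markov's inequality applied to $N(N-1)$ gives
$$\mathbb P(Q\text{ is crowded})\le\frac{(n+1)n\,P(Q^*)^2}{(K_n+1)K_n}\le\Big(\frac{P(Q^*)}{\mu_n}\Big)^2,\qquad\mu_n=n^{\beta-1}.$$
For $n\le2^L$, the cubes counted by $V$ belong to the first $CL$ dyadic levels. Summing over the cubes of these levels, (1) yields
$$n^\beta R_n(P)\le C+C\sum_Q\min\left\{\mu_n,\frac{P(Q^*)^2}{\mu_n}\right\}.$$
Along $n=2,4,8,\dots$, the numbers $\mu_n$ decrease geometrically. For each $Q$, the sum of these minima over $n$ is therefore at most $C\,P(Q^*)$. On each level, $\sum_QP(Q^*)\le C$. Summing over the $CL$ levels gives
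$$\sum_{n\in\{2,4,\dots,2^L\}}n^\beta R_n(P)\le CL.\qquad\square$$
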